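\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}

\begin{document}
\title{The Limits of Fair Allocation by Market Equilibrium in Resource Exchange}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Limits of Fair Allocation in Resource Exchange}
\institute{}
\maketitle

\begin{abstract}
When agents on an undirected network value the resources of all their neighbors equally, the market equilibrium is lexicographically fair. We determine how far this extends among strongly connected linear exchange markets in which each agent owns one resource that it does not value itself. The equilibrium is fair for all endowments if and only if preferences are equal up to a change of units and the network is undirected or a \emph{ring}, that is, a directed cycle of completely joined layers. On undirected networks and rings with $n$ agents, the worst factor between an equilibrium utility and the fair utility lies between $\kappa^{1/21}$ and $\kappa^n$, where $\kappa$ measures the spread of the preferences. For odd $n$ it can reach $\kappa^{n-1}$. On every other network it is unbounded. We also show that unweighted directed networks simulate linear exchange markets up to a factor $1\pm\epsilon$ in the valuations, with logarithmic overhead in size.

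\keywords{Fair Allocation \and Resource Exchange \and Market Equilibrium \and Lower Bound}
\end{abstract}

\section{Introduction}

Many sharing platforms, from peer-to-peer file distribution to community Wi-Fi, run on barter. A participant gives away capacity that it cannot use and is repaid with the capacity of others. Such a system keeps its users only if they regard the outcome as fair. This paper asks on which networks the market outcome has that property.

The standard model is a connected undirected graph on $n$ agents. Agent $u$ divides $w_u$ units of resource among its neighbors, and a unit from any neighbor is worth $1$. The \emph{exchange ratio} of an agent is its utility per unit of resource owned.

Two notions of fairness have been studied in this model. Wu and Zhang~\cite{WZ} considered \emph{proportional response}, in which each agent repays its neighbors in proportion to what they give, and related it to the market equilibrium through the bottleneck decomposition. Georgiadis \emph{et al.}~\cite{GIT,GIT2} asked for a lexicographically optimal (lex-optimal) vector of exchange ratios, and proved that this vector is also the competitive outcome. Yan and Zhu~\cite{YZ} gave a polynomial time algorithm for the decomposition and showed that the resulting equilibrium satisfies both notions.

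The model assumes that every link is two-way and that preferences are equal. Without these assumptions it becomes a linear exchange market, given by a matrix $A$ of valuations. The closest results we know in that setting are examples. Br\^anzei \emph{et al.}~\cite{BDR} found a market in which the dynamics of Wu and Zhang cycle. Chan and Xue~\cite{CX} found one with a locally maximin allocation that is not an equilibrium.

We prove a converse to the results of \cite{GIT,YZ} for every $A$ with a zero diagonal and a strongly connected graph. Let $\Phi(A)$ be the worst factor, over all endowments and agents, between the equilibrium ratio and the lex-optimal ratio. We show that $\Phi(A)$ is finite exactly when the graph is undirected or a ring. In these two cases
\[
\kappa(A)^{1/21}\le\Phi(A)\le\kappa(A)^n,
\]
where $\kappa(A)$ is the quotient of the largest and the smallest positive valuation after the best change of units. So nearly equal preferences are necessary even for approximate fairness, at a rate independent of $n$. For odd $n$, a path attains the upper bound up to one factor of $\kappa$. On directed networks with unit endowments and unit valuations, we obtain the sharp lower bound $3^{-(n-1)/3}$ on equilibrium ratios, whereas fair ratios are at least $1/(n-1)$. Moreover, the two notions of fairness are compatible for all endowments only in the standard model, up to a change of units.

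Our last result concerns computation. Linear exchange markets have weakly and strongly polynomial algorithms~\cite{Jain,DGM,GV}. Yan and Zhu attribute their better running time to the additional assumption of their setting, and the decomposition is now known to reduce to almost-linear time flow computations~\cite{CX}. We show that equal preferences alone do not simplify the problem. A market with $m$ positive integer valuations, each at most $N$, is simulated to accuracy $\epsilon$ by an unweighted directed network of size $O(m\log(N/\epsilon))$. Markets with $0/1$ valuations were recently shown to capture thin flows in traffic networks as well~\cite{CCC}.

Section~2 fixes the definitions. Section~3 bounds $\Phi(A)$ and gives the extremal examples. Section~4 treats proportional response and computation, and Section~5 concludes. Three auxiliary lemmas are proved in the Appendix.

\section{Preliminary}

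Let $V$ be a set of $n\ge2$ agents, and let $a_{uv}\ge0$ be the value to $v$ of one unit of the resource of $u$. We write $u\to v$ if $a_{uv}>0$, and put $\Gamma^+(u)=\{v:u\to v\}$. The matrix $A=(a_{uv})$ is a \emph{network} if its diagonal is zero and this digraph is strongly connected. Its smallest and largest positive entries are $a_{\min}$ and $a_{\max}$. For a directed cycle $Z$, let $a(Z)$ be the product of the entries along $Z$.

A network is \emph{undirected} if $u\to v$ implies $v\to u$. The two entries may differ, and we put $s(uv)=a_{uv}a_{vu}$. A network is a \emph{ring} if $V$ is partitioned into nonempty layers $V_0,\dots,V_{g-1}$, with $g\ge3$, and the arcs are exactly the pairs in $V_i\times V_{i+1}$, with indices modulo $g$.

Given weights $w\in\mathbb R_{>0}^V$, an \emph{allocation} assigns amounts $y_{uv}\ge0$ to the arcs, with $\sum_vy_{uv}\le w_u$. Off the arcs $y_{uv}=0$. Agent $v$ has utility $U_v=\sum_ua_{uv}y_{uv}$ and exchange ratio $U_v/w_v$. We write $w(S)=\sum_{v\in S}w_v$, and likewise for other vectors.

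\begin{definition}[\textbf{Market Equilibrium}]
Unit prices $q\in\mathbb R^V_{>0}$ and an allocation $y$ form an \emph{equilibrium} if\\
(E1) $\sum_vy_{uv}=w_u$ for all $u$;\\
(E2) $\sum_uq_uy_{uv}=q_vw_v$ for all $v$;\\
(E3) $y_{uv}>0$ only if $q_u/a_{uv}=\mu_v$, where $\mu_v=\min_{z\to v}q_z/a_{zv}$.
\end{definition}

By Gale's theorem~\cite{Gale}, a strongly connected linear exchange market has an equilibrium, and all its equilibria give the same utilities. We denote the equilibrium ratios by $\beta$. Since $\beta_v=q_v/\mu_v$, every arc satisfies
\begin{equation}\label{eq:arc}
\beta_v\ge a_{uv}q_v/q_u,\qquad\text{with equality if }y_{uv}>0.
\end{equation}

\begin{definition}[\textbf{Lex-optimal and Locally Fair Allocations}]
An allocation is \emph{lex-optimal} if its vector of ratios, sorted increasingly, is lexicographically maximal. An allocation with ratios $\rho$ is \emph{locally fair} if it satisfies (E1) and $\rho_v\le\rho_{v'}$ whenever $y_{uv}>0$ and $u\to v'$.
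\end{definition}

The feasible ratio vectors form a compact convex set, so the lex-optimal ratios exist and are unique. We denote them by $\gamma$. A lex-optimal allocation is locally fair, since otherwise it could be improved by handing out unused resource or by moving a small amount from $v$ to $v'$. For equal preferences this local condition appears in \cite{GIT2,CX}.

In a locally fair allocation, $a_{\min}y_{uz}\le\rho_vw_z$ for all $v,z\in\Gamma^+(u)$. Summing over $z$ gives
\begin{equation}\label{eq:share}
\rho_v\ge a_{\min}\,w_u/w(\Gamma^+(u))>0\qquad\text{for every arc }u\to v.
\end{equation}

\begin{definition}[\textbf{Rescaling, Spread and Fairness Gap}]
A \emph{rescaling} of $A$ is a matrix $(c\,a_{uv}d_v/d_u)$ with $c>0$ and $d\in\mathbb R^V_{>0}$. The \emph{spread} $\kappa(A)$ is the minimum of $a_{\max}/a_{\min}$ over all rescalings. The \emph{fairness gap} is
\[
\Phi(A)=\sup_{w}\ \max_{v\in V}\ \max\{\gamma_v/\beta_v,\ \beta_v/\gamma_v\}.
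\]
\end{definition}

The minimum is attained, because it becomes a linear program after taking logarithms. Thus $\kappa(A)=1$ means that $A$ is a rescaling of a $0/1$ matrix.

A rescaling is a change of units. Replacing $w_u,y_{uv},q_u$ by $d_uw_u,d_uy_{uv},q_u/d_u$ preserves equilibria and multiplies all ratios by $c$, so $\Phi$ does not change. A rescaling with $c=1$ preserves every $a(Z)$, and it can make the entries along one given cycle equal. It can also make all entries at most $\Lambda$, provided that $a(Z)\le\Lambda^{|Z|}$ for every cycle $Z$. For this, let $\ln d$ be the distances from a fixed vertex under the arc lengths $\ln(\Lambda/a_{uv})$.

For an example, take arcs $v_1\to v_2$, $v_2\to v_1$, $v_1\to v_3$ and $v_3\to v_2$ of value $1$, and weights $(1,t,t)$ with $t<1$. The prices $(1,1/t,1)$ clear the market, and $\beta=(t,1/t,1)$. On the other hand $\gamma=(t,\frac{1+t}{2t},\frac{1+t}{2t})$, so the gap is infinite. The standard model behaves very differently.

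\begin{proposition}[\cite{WZ,GIT,YZ}]\label{prop:known}
Let $A$ be the adjacency matrix of a connected undirected graph. For every $w$, some equilibrium allocation is lex-optimal and is a proportional response (Definition~\ref{def:pr}). In particular, $\Phi(A)=1$.
\end{proposition}

\section{The Fairness Gap of a Network}

We first identify the digraphs on which the gap can be finite. On these digraphs we then bound it from both sides in terms of the spread. In this section, constants hidden by $O(\cdot)$ may depend on the network.

\subsection{Finding the Networks with an Unbounded Gap}

A shortest cycle can secure its own utilities in the market. Hence an outside agent who draws on the cycle needs a way to repay it at the right place.

\begin{lemma}\label{lem:detour}
Let $c_0\to c_1\to\dots\to c_{g-1}\to c_0$ be a shortest cycle of a network, with indices modulo $g\ge2$. If $c_0\to x$ and $x\not\to c_2$, then $\sup_w\gamma_x/\beta_x=\infty$.
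\end{lemma}

\begin{proof}
The vertices of a shortest cycle span no further arcs, so $x$ is not on the cycle. Give weight $t$ to $c_1$ and $x$, weight $1$ to the other $c_i$, and weight $t^2$ to all remaining agents. Let $t\to0$, and put $b_i=a_{c_{i-1}c_i}w_{c_{i-1}}$.

The in-neighbors of $c_i$ other than $c_{i-1}$ have total weight $O(t\,w_{c_{i-1}})$. For $c_2$ this uses $x\not\to c_2$. Hence $U_{c_i}\le(1+O(t))b_i$ for all $i$. In an equilibrium, multiplying \eqref{eq:arc} along the cycle gives $\prod_iU_{c_i}\ge\prod_ib_i$. Therefore $U_{c_i}\ge(1-O(t))b_i$ for all $i$.

It follows that every agent of weight $1$ gives all but $O(t)$ of its resource to its successor. So $U_x=O(t)$ and $\beta_x=O(1)$. All out-neighbors of $c_0$ have weight at most $t$, so \eqref{eq:share} gives $\gamma_x\ge a_{\min}/(nt)$. \qed
\end{proof}

\begin{lemma}\label{lem:structure}
Suppose that, for every shortest cycle $c_0,\dots,c_{g-1}$ of a network and every $i$, each out-neighbor of $c_{i-1}$ has an arc to $c_{i+1}$. Then the network is undirected or a ring.
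\end{lemma}

\begin{proof}
Let $g=2$. If $u$ lies on a $2$-cycle and $u\to x$, then $x\to u$, so $x$ lies on a $2$-cycle too. By strong connectivity the network is undirected.

Let $g\ge3$. Fix a shortest cycle and put $V_i=\Gamma^+(c_{i-1})$. Replacing $c_i$ by any member of $V_i$ gives a shortest cycle again. Take $x\in V_i$ and $z\in V_{i+1}$. The cycle in which $z$ replaces $c_{i+1}$ passes through $c_{i-1},c_i,z$, so $x\to z$. Thus $\Gamma^+(c_i)\subseteq\Gamma^+(x)$. The same argument, started from the cycle in which $x$ replaces $c_i$, gives the reverse inclusion.

Hence $\Gamma^+(x)=V_{i+1}$ for all $x\in V_i$. By strong connectivity the sets $V_i$ cover $V$. If $V_i$ and $V_j$ meet, then $V_{i+1}=V_{j+1}$, so $c_j\to c_{i+1}$ and $i=j$. The network is therefore a ring. \qed
\end{proof}

\subsection{Bounding the Gap from Below}

Throughout this subsection $\Phi=\Phi(A)$ is finite, and we bound the spread in terms of it. The next lemma lets us work inside a subnetwork. Its proof, a limit argument in the spirit of \cite{BFJ}, is in the Appendix.

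\begin{lemma}\label{lem:restrict}
Let $W\subseteq V$, with $|W|\ge2$, induce a strongly connected subnetwork. For any positive weights on $W$, this subnetwork has a locally fair allocation whose ratios $\rho$ satisfy $\Phi^{-1}\le\rho_v/\beta_v\le\Phi$ for all $v\in W$, where $\beta$ denotes the equilibrium ratios of the subnetwork.
\end{lemma}

\begin{lemma}\label{lem:ring}
If $A$ is a ring, then $\kappa(A)\le\Phi^4$.
\end{lemma}

\begin{proof}
Choose $c_i\in V_i$ for each $i$. The arcs leaving these vertices form one cycle with pendant arcs, so we can rescale them all to $1$.

Consider any other arc $x\to z$, with $x\in V_i\setminus\{c_i\}$. Let $W$ consist of $c_{i-1},c_i,x,z$ and one vertex from each remaining layer. In this subnetwork both $x$ and $c_i$ buy only from $c_{i-1}$ and sell only to $z$. By \eqref{eq:arc},
\[
\beta_x\beta_z=a_{xz}\,q_z/q_{c_{i-1}},\qquad \beta_{c_i}\beta_z=q_z/q_{c_{i-1}},
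\]
so $\beta_x/\beta_{c_i}=a_{xz}$. In a locally fair allocation both agents have positive ratios by \eqref{eq:share}. Both therefore receive from $c_{i-1}$, and their ratios are equal. Lemma~\ref{lem:restrict} now gives $\Phi^{-2}\le a_{xz}\le\Phi^2$. \qed
\end{proof}

On an undirected network, small differences in preference accumulate along a path. This is what makes the final bound independent of $n$.

\begin{lemma}\label{lem:path}
Let $A$ be undirected. Let $v_0,u_1,v_1,\dots,u_k,v_k$ be a path in which each $u_i$ has no neighbor on the path other than $v_{i-1}$ and $v_i$. Then
\[
\Phi^{-1}\le\prod_{i=1}^k\frac{s(u_iv_i)}{s(v_{i-1}u_i)}\le\Phi .
\]
\end{lemma}

\begin{proof}
By reversing the path, it suffices to prove the upper bound. We construct an equilibrium of the subnetwork induced by the path.

Choose the prices of the $v_i$ so that each $u_i$ is indifferent between its two neighbors. Choose the prices of the $u_i$ so that $v_i$ is indifferent between $u_i$ and $u_{i+1}$ for $0<i<k$. Then lower the prices of all $u_i$ by a common factor until no $v_i$ prefers the resource of another $v_j$. For a large $M$, let the two ends of the $j$-th edge each spend $M^j$ on the other's resource. Define the weight of an agent as its income divided by its price.

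Conditions (E1)--(E3) hold, and $\beta$ does not depend on $M$. By \eqref{eq:arc}, $\beta_u\beta_v=s(uv)$ on each edge of the path. So the product in the lemma equals $\beta_{v_k}/\beta_{v_0}$.

Take the allocation of Lemma~\ref{lem:restrict}, which has $\rho_{v_0}\le\Phi\beta_{v_0}$. Suppose that $\rho_{v_{i-1}}\le\Phi\beta_{v_0}$. We have $w_{v_{i-1}}=O(M^{2i-1})$ and $w_{u_i}=\Theta(M^{2i})$. So $u_i$ gives a fraction $1-O(1/M)$ of its resource to $v_i$, and local fairness yields $\rho_{v_i}\le\rho_{v_{i-1}}$. By induction this holds for all $i\le k$. In the equilibrium $v_k$ receives only from $u_k$, and hence
\[
(1-O(1/M))\,\beta_{v_k}\le\rho_{v_k}\le\Phi\beta_{v_0}.
\]
Letting $M\to\infty$ completes the proof. \qed
\end{proof}

\begin{corollary}\label{cor:edges}
If $A$ is undirected, then $s(e)\le\Phi^4s(e')$ for all edges $e,e'$.
\end{corollary}

\begin{proof}
By Lemma~\ref{lem:path} with $k=1$, the values of $s$ on adjacent edges are within a factor $\Phi$.

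Next let $e_1,\dots,e_r$ be the edges of an induced path with $r\ge3$, and put $S(i,j)=\sum_{l=i}^j(-1)^l\ln s(e_l)$. The lemma gives $|S(i,j)|\le\ln\Phi$ whenever the number of terms is even. Now $\ln(s(e_r)/s(e_1))$ equals $S(1,r-1)-S(2,r)$ for odd $r$, and $S(1,r)-S(2,r-1)$ for even $r$. So $s(e_1)$ and $s(e_r)$ are within a factor $\Phi^2$.

Any two disjoint edges are joined by a shortest path, which is induced. The total factor is at most $\Phi\cdot\Phi^2\cdot\Phi$. \qed
\end{proof}

It remains to control the asymmetry between the two directions of a cycle.

\begin{lemma}\label{lem:undirected}
If $A$ is undirected, then $\kappa(A)\le\Phi^{21}$.
\end{lemma}

\begin{proof}
By Corollary~\ref{cor:edges} we may rescale so that $1\le s(e)\le\Phi^4$ for every edge. Let $Z=(z_0,\dots,z_{\ell-1})$, with $\ell\ge3$, be an orientation of a chordless cycle, and write $a(Z)=\theta^\ell$. We claim that $\theta^2\le\Phi^7$.

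Otherwise choose $R$ with $\Phi^2<R<\theta^2/\Phi^5$. Rescale with $c=1$ so that every arc of $Z$ has value $\theta$. Every reverse arc then has value at most $\Phi^4/\theta$. In the subnetwork induced by $Z$, give $z_0$ weight $R$ and the other agents weight $1$. Set $q_v=1/w_v$, and let each agent give everything to its successor. This is an equilibrium, because $\Phi^4R/\theta<\theta$. It has $\beta_{z_0}=\theta/R$ and $\beta_{z_2}=\theta$.

The allocation of Lemma~\ref{lem:restrict} therefore satisfies
\[
\rho_{z_2}\ge\theta/\Phi>\Phi\theta/R\ge\rho_{z_0}.
\]
By local fairness $z_1$ gives nothing to $z_2$. So $z_2$ receives only over a reverse arc, and $\rho_{z_2}\le\Phi^4R/\theta<\theta/\Phi$. This contradiction proves the claim.

Put $\Lambda=\Phi^{21/2}$. We show by induction that $a(Z)\le\Lambda^{\ell-2}$ for every directed cycle of length $\ell\ge3$. For chordless cycles this follows from the claim and $\ell\le3(\ell-2)$. A chord $e$ splits $Z$ into shorter directed cycles $Z_1,Z_2$ of total length $\ell+2$, and then $a(Z)\le a(Z)s(e)=a(Z_1)a(Z_2)\le\Lambda^{\ell-2}$.

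A $2$-cycle has product at most $\Phi^4\le\Lambda^2$. So a rescaling with $c=1$ makes all entries at most $\Lambda$. Since $s\ge1$, all positive entries are then at least $1/\Lambda$, and $\kappa(A)\le\Lambda^2$. \qed
\end{proof}

\subsection{Bounding the Gap from Above}

We compare a network with its adjacency matrix by means of two lemmas, both proved in the Appendix. Local Lipschitz properties of equilibrium prices were studied in \cite{BF}. Here we need a bound that is uniform in the weights.

\begin{lemma}\label{lem:sens}
Let $A\le A'\le KA$ entrywise. For any common weights, the equilibrium ratios of the two networks satisfy $K^{-(n-1)}\beta_v\le\beta'_v\le K^n\beta_v$ for all $v$.
\end{lemma}

\begin{lemma}\label{lem:lex}
Let $A^0$ be a $0/1$ network and $A^0\le A\le KA^0$. For any common weights, the lex-optimal ratios satisfy $\gamma^0_v\le\gamma_v\le K\gamma^0_v$ for all $v$.
\end{lemma}

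We can now state the main result.

\begin{theorem}\label{thm:main}
Let $A$ be a network on $n$ agents.\\
(1) If $A$ is undirected or a ring, then $\kappa(A)^{1/21}\le\Phi(A)\le\kappa(A)^n$.\\
(2) Otherwise $\sup_w\gamma_x/\beta_x=\infty$ for some agent $x$.\\
In particular, the equilibrium is lex-optimal for all weights if and only if $A$ is a rescaling of the adjacency matrix of an undirected graph or of a ring.
\end{theorem}

\begin{proof}
Part (2) follows from Lemmas~\ref{lem:detour} and~\ref{lem:structure}. The lower bound in (1) follows from Lemmas~\ref{lem:ring} and~\ref{lem:undirected}.

For the upper bound, put $K=\kappa(A)$ and rescale so that $A^0\le A\le KA^0$, where $A^0$ is the adjacency matrix. We have $\beta^0=\gamma^0$. For an undirected graph this is Proposition~\ref{prop:known}. In a ring, set $q_u=1/w(V_i)$ and $y_{uv}=w_uw_v/w(V_{i+1})$ for $u\in V_i$ and $v\in V_{i+1}$. This is an equilibrium with ratio $w(V_i)/w(V_{i+1})$ on $V_{i+1}$, and local fairness forces the same ratios. Lemmas~\ref{lem:sens} and~\ref{lem:lex} now give $\gamma_v/\beta_v\le K\cdot K^{n-1}$ and $\beta_v/\gamma_v\le K^n$.

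The last statement is the case $\Phi(A)=1$. \qed
\end{proof}

\subsection{Constructing Extremal Networks}

The exponent $n$ in Theorem~\ref{thm:main} is optimal up to an additive $1$, and the exponent of the lower bound cannot exceed $2$.

\begin{proposition}\label{prop:tight}
Let $K\ge1$ and $n\ge3$. There is an undirected network on $n$ agents with $\kappa=K$ and $\Phi\le K^2$. If $n$ is odd, there is also one with $\kappa=K$ and $\Phi\ge K^{n-1}$.
\end{proposition}

\begin{proof}
Both examples are symmetric matrices whose positive entries take the values $1$ and $K$. A rescaling multiplies every $s(e)$ by the same number, so their spread is $K$.

The first example is a star. The center receives the resources of all leaves in both allocations. By \eqref{eq:arc}, the equilibrium ratios of the leaves are proportional to $s(e)$, so they are within a factor $K^2$. The lex-optimal allocation gives the leaves a common ratio. Both allocations exhaust the resource of the center, so this ratio lies between the smallest and the largest equilibrium ratio of a leaf.

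The second example is a path whose edge values alternate between $1$ and $K$. The product in Lemma~\ref{lem:path} equals $K^{n-1}$. \qed
\end{proof}

The lower bounds so far use very unequal weights. On directed networks, an exponential gap occurs even when all weights and all valuations are $1$.

\begin{theorem}\label{thm:unit}
In a $0/1$ network with unit weights, every agent has $\gamma_v\ge1/(n-1)$ and $\beta_v\ge3^{-(n-1)/3}$. For every $n=3k+1\ge4$, there is such a network in which some agent has $\beta_v=3^{-(n-1)/3}$.
\end{theorem}

\begin{proof}
The bound on $\gamma$ follows from \eqref{eq:share}. Fix an equilibrium and group the agents by price into classes $P_1,\dots,P_r$, with distinct prices $q_1,\dots,q_r$. Each agent buys from a single class. Form a multigraph on the classes with one arc per agent, from its own class to the class it buys from. Let $h_{ij}$ count the arcs from $i$ to $j$. The income of class $j$ is
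\[
q_j\sum_ih_{ji}=q_j|P_j|=\sum_iq_ih_{ij}.
\]
So $(q_ih_{ij})$ is a circulation, and every arc lies inside a strong component.

The Markov chain tree theorem~\cite{AT} says that, on a strong component, a solution of these equations is proportional to the numbers $T_j$ of spanning trees directed towards $j$. Since $l\le3^{l/3}$ for every positive integer $l$,
\[
1\le T_j\le\prod_{i\ne j}|P_i|\le3^{(n-1)/3}.
\]
An agent whose arc goes from $i$ to $j$ has ratio $q_i/q_j=T_i/T_j\ge3^{-(n-1)/3}$.

For the example, take $P_0=\{z\}$ and disjoint triples $P_1,\dots,P_k$. For $0\le i<k$, one member of $P_i$ has $P_{i+1}$ as its set of in-neighbors. Every other agent has the single in-neighbor $z$. This digraph is strongly connected.

Put price $3^{-i}$ on $P_i$. For $i<k$, the chosen member of $P_i$ buys exactly the three units of $P_{i+1}$. The other agents spend $2\sum_{i=1}^{k-1}3^{-i}+3\cdot3^{-k}=1$ on the unit of $z$. This is an equilibrium, and the agents of $P_k$ have ratio $3^{-k}$. \qed
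\end{proof}

\section{Proportional Response and Computation of Equilibria}

We turn to the second notion of fairness, in its form for general valuations~\cite{BDR}.

\begin{definition}[\textbf{Proportional Response}]\label{def:pr}
An allocation with positive utilities is a \emph{proportional response} if $y_{vu}/w_v=a_{uv}y_{uv}/U_v$ for all $u,v$.
\end{definition}

Rescaling preserves this property. The next theorem shows that the connection between the two notions in \cite{YZ} characterizes the standard model.

\begin{theorem}\label{thm:pr}
A network $A$ has a lex-optimal proportional response for every $w$ if and only if it is undirected and $\kappa(A)=1$.
\end{theorem}

\begin{proof}
Sufficiency follows from Proposition~\ref{prop:known}. For necessity, note that a lex-optimal proportional response satisfies $\gamma_vy_{vu}=a_{uv}y_{uv}$ for all $u,v$. Therefore
\begin{equation}\label{eq:pr}
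y_{uv}>0\quad\Longrightarrow\quad v\to u\ \text{ and }\ \gamma_u\gamma_v=a_{uv}a_{vu}.
\end{equation}

Give one agent $u$ weight $1$ and all others a small weight $t$. By \eqref{eq:share}, every $v\in\Gamma^+(u)$ has utility at least $a_{\min}/n$, which forces $y_{uv}>0$. By local fairness these agents have the same ratio. So \eqref{eq:pr} shows that all arcs leaving $u$ are two-way and have the same value of $s$. Since $u$ is arbitrary, $A$ is undirected and $s$ is constant. Rescale so that $s=1$. Then \eqref{eq:pr} gives $\min_v\gamma_v\le1$ for every $w$.

Suppose that $a(Z)>1$ for some cycle $Z$. Rescale with $c=1$ so that all its arcs have value $\theta>1$. Give weight $t^{2j}$ to the agents at distance $j$ from $Z$. Let each agent outside $Z$ take a fraction $t$ of the resource of one neighbor closer to $Z$. Let each agent of $Z$ give its remaining resource to its successor. The ratios are at least $a_{\min}/t$ outside $Z$ and at least $\theta(1-nt)$ on $Z$. For small $t$ they all exceed $1$, which contradicts $\min_v\gamma_v\le1$.

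Hence $a(Z)\le1$ for every cycle, and a rescaling with $c=1$ makes all entries at most $1$. Since $s=1$, all positive entries then equal $1$. \qed
\end{proof}

Finally we consider computation. By rescaling, a market can be put in the usual form with unit weights. The following reduction also works when $A$ has positive diagonal entries.

\begin{theorem}\label{thm:universal}
Let $A$ be a network with unit weights, $m$ arcs and integer entries at most $N$, and let $0<\epsilon\le1/2$. With $O(m\log(N/\epsilon))$ arithmetic operations one can construct a $0/1$ network $H$ with unit weights and $O(m\log(N/\epsilon))$ arcs that has the following property. Every equilibrium of $H$ yields, in $O(m)$ operations, an exact equilibrium of a network $A'$ with unit weights and the same arcs as $A$, where $|a_{uv}/a'_{uv}-1|\le\epsilon$ on every arc.
\end{theorem}

\begin{proof}
Let $L=\lceil\log_2(4N/\epsilon)\rceil$. We describe $H$ by listing the \emph{suppliers}, or in-neighbors, of each vertex. In an equilibrium of $H$, the price $p(x)$ of a vertex equals both its income and its expenditure.

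Our gadget imitates the simulation of a biased coin by fair coins~\cite{KY}. Let $b=\sum_{i=1}^Lb_i2^{-i}>0$ with $b_i\in\{0,1\}$. The \emph{splitter} $(x_0,b,e,h)$ adds new vertices $x_1,\dots,x_L$ and $r_1,\dots,r_L$ to given vertices $x_0,e,h$, as follows:
\begin{itemize}
\item the suppliers of $x_{i-1}$ are $x_i$ and $r_i$, for $1\le i\le L$;
\item the only supplier of $r_i$ is $e$ if $b_i=1$, and $h$ otherwise;
\item the only supplier of $x_L$ is $h$.
\end{itemize}
Both $x_i$ and $r_i$ can sell only to $x_{i-1}$, so (E1)--(E3) give $p(x_i)=p(r_i)=p(x_{i-1})/2$. The splitter therefore pays $b\,p(x_0)$ to $e$ and $(1-b)p(x_0)$ to $h$.

Put $B_{uv}=\lfloor2^{L-1}/a_{uv}\rfloor\ge1$ for each arc of $A$. For each agent $u$, with out-neighbors $v_1,\dots,v_k$, create vertices $\hat u$, $h^u_0,\dots,h^u_k$ and $e_{uv_1},\dots,e_{uv_k}$. Add the splitters
\[
(h^u_{j-1},\,2^{-L}B_{uv_j},\,e_{uv_j},\,h^u_j)\ \ \text{for }1\le j\le k,\qquad\text{and}\qquad(h^u_k,\,2^{-L},\,\hat u,\,h^u_0).
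\]
The only supplier of $e_{uv_j}$ is $h^u_j$. The suppliers of $\hat v$ are the vertices $e_{uv}$ with $u\to v$.

The digraph $H$ has $O(mL)$ arcs and no loops. When we follow suppliers, all vertices created for $u$ other than $\hat u$ reach each other and reach $\hat u$. Also, $\hat v$ reaches the vertices created for every in-neighbor of $v$. So $H$ is strongly connected.

Take an equilibrium of $H$. Put $q_u=p(\hat u)$, and let $f_{uv}$ be the money that $\hat v$ pays to $e_{uv}$. The splitters give $p(h^u_k)=2^Lq_u$ and $p(h^u_0)=(2^L-1)q_u$, together with
\[
p(e_{uv_j})=2^{-L}B_{uv_j}\,p(h^u_{j-1})+f_{uv_j},\qquad p(h^u_j)=p(h^u_{j-1})+f_{uv_j}.
\]
Hence $\sum_vf_{uv}=q_u$, and every $p(h^u_j)/q_u$ lies in $[2^L-1,2^L]$. It follows that $|p(e_{uv})/q_u-B_{uv}|\le1$, and so $|p(e_{uv})/q_u-2^{L-1}/a_{uv}|\le2$.

Define $a'_{uv}=2^{L-1}q_u/p(e_{uv})$ and $y_{uv}=f_{uv}/q_u$. Then $|a_{uv}/a'_{uv}-1|\le4a_{uv}/2^L\le\epsilon$. Condition (E1) is the identity $\sum_vf_{uv}=q_u$, and (E2) is the budget equation of $\hat v$. Since $q_u/a'_{uv}=p(e_{uv})/2^{L-1}$ and $\hat v$ buys only from its cheapest suppliers, (E3) holds as well. \qed
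\end{proof}

In particular, an equilibrium algorithm for unweighted directed networks that uses an almost-linear number of arithmetic operations would give one for all these markets, up to the stated perturbation and the overhead $\log(N/\epsilon)$ in size.

\section{Conclusion}

Among strongly connected linear exchange markets with one idle resource per agent, the equilibrium is fair for all endowments only on undirected networks and rings with equal preferences, up to a change of units. Requiring proportional response as well leaves exactly the model of Wu and Zhang.

We have not optimized the exponent $1/21$, and the worst gap for a given spread is determined only up to one factor of $\kappa$, for odd $n$. The zero diagonal is needed in Theorem~\ref{thm:main}. If every agent values its own resource and all positive valuations are $1$, then $\beta_v=\gamma_v=1$ on every digraph. It would be interesting to extend the classification to such markets, and to find the networks on which the lex-optimal allocation is always coalitionally stable.

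\section{Appendix}

\noindent\textbf{Lemma~\ref{lem:restrict}.} \emph{Suppose that $\Phi=\Phi(A)$ is finite, and let $W\subseteq V$, with $|W|\ge2$, induce a strongly connected subnetwork. For any positive weights on $W$, this subnetwork has a locally fair allocation whose ratios are within a factor $\Phi$ of its equilibrium ratios.}

\begin{proof}
Give every agent outside $W$ weight $t$, and let $t\to0$. Constants may depend on the fixed weights on $W$. In any allocation, the agents of $W$ have ratios $O(1)$ and receive $O(t)$ from outside.

Take an equilibrium with $\max_{v\in W}q_v=1$. By \eqref{eq:arc}, $q_u\ge a_{uv}q_v/\beta_v$ on every arc inside $W$. Strong connectivity therefore keeps the prices on $W$ bounded away from zero. Each $v\in W$ has an in-neighbor in $W$, so $\mu_v=O(1)$, and every resource bought by $v$ has price $O(1)$.

Thus $W$ pays $O(t)$ to the other agents. By (E1) and (E2) it receives the same amount from them, so it sells them $O(t)$ units. Along a subsequence, the prices and the allocation inside $W$ converge. The limit satisfies (E1)--(E3) for the subnetwork. Hence the equilibrium ratios on $W$ converge to those of the subnetwork.

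Now take a lex-optimal allocation. Each $u\in W$ has an out-neighbor $v\in W$. If $u$ gives to some $z\notin W$, then $\gamma_z\le\gamma_v=O(1)$, and so $y_{uz}=O(t)$. Along a further subsequence, the allocation inside $W$ converges to one that satisfies (E1), and $\gamma$ converges on $W$ to its ratios $\rho$. An arc that is used in the limit is eventually used along the subsequence, so the limit is locally fair. The inequalities $\Phi^{-1}\le\gamma_v/\beta_v\le\Phi$ pass to the limit. \qed
\end{proof}

\noindent\textbf{Lemma~\ref{lem:sens}.} \emph{Let $A\le A'\le KA$ entrywise. For any common weights, the equilibrium ratios of the two networks satisfy $K^{-(n-1)}\beta_v\le\beta'_v\le K^n\beta_v$ for all $v$.}

\begin{proof}
We refine the usual gross substitutes argument, which examines the goods whose prices rise the most. Let $(q,y)$ and $(q',y')$ be equilibria, with incomes $p_u=q_uw_u$ and $p'_u=q'_uw_u$. Put $\phi_u=\ln(q'_u/q_u)$ and $\psi_v=\ln(\mu'_v/\mu_v)$. By (E3),
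\[
y_{uv}>0\ \Rightarrow\ \psi_v\le\phi_u,\qquad\qquad y'_{uv}>0\ \Rightarrow\ \psi_v\ge\phi_u-\ln K.
\]

Fix an agent $x$ and suppose that $\phi_x\le\tau<\psi_x$. We claim that some $u$ has $\tau<\phi_u\le\tau+\ln K$. Assume not, and let $P=\{u:\phi_u>\tau\}$ and $Q=\{v:\psi_v>\tau\}$. Under $y$ the agents of $Q$ buy only from $P$. Under $y'$ the agents of $P$ sell only to $Q$. Therefore
\[
p(Q\setminus P)\le p(P\setminus Q),\qquad p'(P\setminus Q)\le p'(Q\setminus P).
\]
Since $x\in Q\setminus P$, the first inequality shows that $P\setminus Q$ is nonempty. But then
\[
p'(P\setminus Q)>e^\tau p(P\setminus Q)\ge e^\tau p(Q\setminus P)\ge p'(Q\setminus P),
\]
which contradicts the second inequality and proves the claim.

So $[\phi_x,\psi_x)$ is covered by the $n-1$ intervals $[\phi_u-\ln K,\phi_u)$ with $u\ne x$. This gives $\ln(\beta_x/\beta'_x)=\psi_x-\phi_x\le(n-1)\ln K$, which is the lower bound. Applying it to $A'\le KA\le KA'$ gives $K\beta_x\ge K^{-(n-1)}\beta'_x$, which is the upper bound. \qed
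\end{proof}

\noindent\textbf{Lemma~\ref{lem:lex}.} \emph{Let $A^0$ be a $0/1$ network and $A^0\le A\le KA^0$. For any common weights, the lex-optimal ratios satisfy $\gamma^0_v\le\gamma_v\le K\gamma^0_v$ for all $v$.}

\begin{proof}
Let $y$ and $y^0$ be lex-optimal for $A$ and $A^0$. Fix $x$ and put
\[
S=\{v:\gamma_v\ge\gamma_x\text{ and }\gamma^0_v\le\gamma^0_x\},
\]
which contains $x$. Suppose that $u$ gives to some $v\in S$ under $y$, and to $v'$ under $y^0$. Local fairness gives $\gamma_{v'}\ge\gamma_v$ and $\gamma^0_{v'}\le\gamma^0_v$, so $v'\in S$. Thus every agent that gives anything to $S$ under $y$ gives its whole resource to $S$ under $y^0$.

The set $S$ receives at least $\gamma_xw(S)/K$ units under $y$ and at most $\gamma^0_xw(S)$ units under $y^0$. Hence $\gamma_x\le K\gamma^0_x$.

In the same way, $S'=\{v:\gamma_v\le\gamma_x\text{ and }\gamma^0_v\ge\gamma^0_x\}$ receives at least as many units under $y$ as under $y^0$. It receives at most $\gamma_xw(S')$ under $y$ and at least $\gamma^0_xw(S')$ under $y^0$. Hence $\gamma^0_x\le\gamma_x$. \qed
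\end{proof}

\end{document}
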